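# Redundancy-Aware Top-K Patterns under Exact Redundancy: A Subpolynomial Approximation with At Most K Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximal Marginal Significance (*MMS*), introduced by Xin, Cheng, Yan and Han, scores a pattern set by its total significance minus the weight of a maximum spanning tree of pairwise redundancies. Its $O(\log k)$ performance bound was proved after replacing redundancy by a formula built from a metric. In many applications the exact redundancy is available, for instance as the number of transactions that two patterns share. We ask how well *MMS* can be solved when it is used.

We assume only that relative significance obeys a directed triangle inequality, which holds for coverage, entropy and every other monotone submodular significance. The two known greedy algorithms then lose a factor $\Omega(k)$. If exactly $k$ patterns must be reported, no polynomial-time algorithm achieves ratio $k^{1-\epsilon}$, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP. Our main result is that if *at most* $k$ patterns are reported, the ratio drops to $\exp(O(\sqrt{\log k\log\log k}))=k^{o(1)}$, in expected polynomial time. The method rests on an approximate Dilworth theorem for relations that are not transitive.

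**Keywords:** Pattern Extraction, Redundancy, Approximation, Chain Partition

## 1. INTRODUCTION

A short list of patterns is useful when its members are significant and do not repeat one another. Xin, Cheng, Yan and Han [20] made this precise. They define the redundancy of two patterns as the amount by which their combined significance falls short of the sum of their significances. Since this quantity can be hard to obtain, they approximate it by

$$(1-D(p,q))\cdot\min(S(p),S(q)), \tag{1}$$

where $S$ is the significance and $D$ is a distance. Their $O(\log k)$ bound for *MMS* is a theorem about Eqn. (1) with a metric $D$.

The approximation is often unnecessary. One example is *disk block prefetch*, a case study of [20]. The significance of a rule is the number of transactions in which it predicts its target block. For two rules with the same target, the combined significance is naturally the number of transactions served by either rule, so the redundancy is the size of an intersection. A second example is *attribute selection*. If the significance of an attribute is its entropy, the redundancy of two attributes is their mutual information.

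Exact redundancy behaves differently from Eqn. (1). Under Eqn. (1), if two patterns add little to a third, then one of the two adds little to the other. This is Claim 2 in the appendix of [20], and it lets a significant pattern represent all the patterns that it makes redundant. With exact redundancy the claim fails, because a large support set can contain many very different smaller ones. Near-containment resembles a partial order, and diverse patterns resemble an antichain. However, near-containment is not transitive, so antichain algorithms do not apply directly.

In this paper we study *MMS* under exact redundancy, assuming only a directed triangle inequality. The answer depends sharply on whether the list may be shorter than $k$.

- With exactly $k$ patterns, the trivial ratio $k$ is optimal up to a factor $k^{\epsilon}$, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP (Theorem 1).
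- With at most $k$ patterns, ratio $\exp(O(\sqrt{\log k\log\log k}))$ is achievable in expected polynomial time (Theorem 3). The algorithm reads only the significances of single patterns and of pairs. We know of no earlier subpolynomial bound, even for coverage.

The tool behind the second result has a purely combinatorial consequence. The vertices of any $N$-vertex acyclic digraph with independence number $\alpha$ can be split into $\alpha N^{o(1)}$ groups, such that any two vertices of a group are joined by a directed path of length $N^{o(1)}$ in the digraph (Corollary 1).

Section 2 formulates the problem. Section 3 examines the greedy algorithms and compares the two size constraints. Section 4 gives the new method. Section 5 discusses related work and Section 6 concludes. The Appendix contains the proofs.

## 2. PROBLEM FORMULATION

### 2.1 Significance and Exact Redundancy

Let $\mathcal P$ be a collection of $n$ patterns. Following [20], each pattern has a significance $S(p)$ and each pair has a combined significance $S(p,q)$, with $S(p,p)=S(p)$. The redundancy and the relative significance are

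$$R(p,q)=S(p)+S(q)-S(p,q),\qquad S(p|q)=S(p)-R(p,q),$$

and $0\le R(p,q)\le\min(S(p),S(q))$. Note that

$$S(p|q)-S(q|p)=S(p)-S(q). \tag{2}$$

**Definition 1.** *(Triangular Instance) An instance is triangular if, for all patterns $p,q,o$,*

$$S(p|o)\le S(p|q)+S(q|o). \tag{3}$$

Suppose $S$ is the restriction of a monotone submodular set function with $S(\emptyset)=0$. Then the instance is triangular, since

$$S(p|o)\le [S(p,q,o)-S(q,o)]+[S(q,o)-S(o)]\le S(p|q)+S(q|o).$$

This covers entropy. It also covers *coverage instances*, where each pattern has a transaction set $TS(p)$ and

$$S(p)=|TS(p)|,\qquad S(p|q)=|TS(p)\setminus TS(q)|.$$

### 2.2 Evaluating k Patterns

The marginal significance $G_{ms}(X)$ of a nonempty set $X$ is $\sum_{p\in X}S(p)$ minus the weight of a maximum spanning tree of $X$ under $R$. Equivalently, for any choice of a root $p_0\in X$,

$$G_{ms}(X)=S(p_0)+\min_T\sum_{p\in X\setminus\{p_0\}}S(p\,|\,\mathrm{parent}_T(p)), \tag{4}$$

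where $T$ ranges over the spanning trees of $X$. For coverage this is Hunter's upper bound on the size of a union [12]. For entropy it is the entropy of the Chow–Liu tree [5].

**Definition 2.** *(Two Size Constraints) $MMS_{=}$ is the problem of maximizing $G_{ms}(X)$ subject to $|X|=k$. $MMS_{\le}$ is the problem of maximizing it subject to $1\le|X|\le k$.*

The formulation in [20] is $MMS_{=}$. The two differ because adding a pattern can lower $G_{ms}$. We write $OPT$ for the optimum of $MMS_{\le}$, which is at least that of $MMS_{=}$. We write $S_{\max}$ for the largest significance and $H_k$ for $1+\frac12+\dots+\frac1k$.

By Eqn. (4), any set containing a most significant pattern scores at least $S_{\max}$, while $OPT\le kS_{\max}$. Ratio $k$ is therefore trivial for both problems.

## 3. COMPARING THE TWO SIZE CONSTRAINTS

### 3.1 The Greedy Algorithms

Two algorithms are given in [20]. The *gain greedy* starts from a most significant pattern and repeatedly adds the pattern $p$ maximizing $\min_q S(p|q)$, where $q$ ranges over the selected patterns. The *threshold greedy* scans by decreasing significance and discards the patterns that add at most a threshold to a selected one. Under exact redundancy, neither improves on the trivial ratio by more than a constant factor.

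**Example 1.** Let $k\ge2$ be a power of two, and let $W$ be a binary vector space with $2k$ elements. Create $k$ *code patterns*, whose transaction sets are $\{x\in W:\langle x,y\rangle=1\}$ for $k$ distinct nonzero vectors $y$. Each has significance $k$ and adds $k/2$ to any other, so together they score $k(k+1)/2$.

Create also $k$ nearly identical *decoys*, each supported by all of $W$ and one private transaction. Both algorithms begin with a decoy. Every code pattern then has relative significance $0$, and both algorithms report only decoys. Any set of decoys scores at most $3k$. The loss is at least $(k+1)/6$, even if the best subset of the output is taken. ∎

### 3.2 Exactly k Patterns

For $MMS_{=}$, a loss close to this cannot be avoided under the assumptions below. Maximum Balanced Biclique asks for the largest complete subgraph $K_{t,t}$ in a bipartite graph with $\nu$ vertices on each side. Manurangsi [16] proved that, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP, it has no polynomial-time $\nu^{1-\epsilon}$-approximation for any $\epsilon>0$.

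**Theorem 1.** *Fix $0<\beta<1$ and $\eta>0$. A polynomial-time $k^{\beta}$-approximation for $MMS_{=}$ on coverage instances gives a polynomial-time $\nu^{\beta+\eta}$-approximation for Maximum Balanced Biclique. Hence no such approximation for $MMS_{=}$ exists, assuming the Small Set Expansion Hypothesis and NP $\not\subseteq$ BPP.*

*Proof.* See Appendix. ∎

In the reduction, the size constraint forces large patterns into the list, and each of them cancels the contribution of the smaller patterns that it contains. The rest of the paper concerns $MMS_{\le}$, where no such padding is required.

## 4. AN IMPROVED METHOD FOR MMS

### 4.1 The Computational Model

Call a pattern set *$r$-separated* if $S(p|q)\ge r$ for all distinct $p,q$ in it. Up to a logarithmic factor, $MMS_{\le}$ is the problem of finding a set that maximizes size times separation.

**Lemma 1.** *(a) If $X$ is $r$-separated and $|X|\ge2$, then $G_{ms}(X)\ge|X|\,r$.*

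*(b) Either $S_{\max}\ge OPT/H_k$, or there is an $r$-separated set of size $j$ with $2\le j\le k$ and $jr\ge OPT/H_k$, where $r>0$ is one of the values $S(p|q)$.*

*Proof.* See Appendix. ∎

List the patterns by nonincreasing significance. By Eqn. (2), the smaller of the two relative significances of a pair is that of the later pattern given the earlier one. Only this direction matters for separation, which leads to the following model.

**Definition 3.** *(Ordered Space) An ordered space is a finite set $V$ with a linear order $\prec$ and costs $c(u,v)\ge0$ for $u\preceq v$, such that $c(u,u)=0$ and*

$$c(u,w)\le c(u,v)+c(v,w)\quad\text{whenever }u\preceq v\preceq w.$$

*A subset is $r$-separated if $c(u,v)\ge r$ for all $u\prec v$ in it. It is a $\Delta$-chain if $c(u,v)<\Delta$ for all $u\prec v$ in it.*

A $\Delta$-chain contains at most one member of a $\Delta$-separated set. We will find a partition into $\Delta$-chains together with a $1$-separated set whose size is comparable to the number of chains.

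Let $N=|V|$, and let $L\ge1$ be an integer parameter. Put

$$\kappa=\lceil\log_2N\rceil+3,\qquad M=\lfloor N^{1/L}\rfloor+1,\qquad s=\kappa M,$$

$$\Delta=L^2\kappa M^2,\qquad \Lambda=2\kappa(32\kappa)^L. \tag{5}$$

### 4.2 Ladders

A long sequence of cheap steps need not be a chain, because the costs accumulate. We use sequences that come with shortcuts at every level.

**Definition 4.** *(Ladder) A level-$0$ ladder is a single point. For $\ell\ge1$, a level-$\ell$ ladder is a union of level-$(\ell-1)$ ladders $P_1,\dots,P_t$, with $1\le t\le M$, whose first points $a_i$ and last points $b_i$ satisfy, for all $i<t$,*

$$b_i\prec a_{i+1},\qquad c(b_i,a_{i+1})\le s,\qquad c(a_i,a_{i+1})\le s. \tag{6}$$

The last condition is the shortcut. It allows a route to pass $P_i$ at cost $s$, however large $P_i$ is.

**Lemma 2.** *Every level-$L$ ladder is a $\Delta$-chain. Given $U\subseteq V$, $\ell\le L$ and $a,b\in U$, a largest level-$\ell$ ladder inside $U$ with first point $a$ and last point $b$, if there is one, can be found in time polynomial in $N$ and $L$.*

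*Proof.* See Appendix. ∎

### 4.3 From Short Ladders to Separated Sets

Fix an integer $m$ with $2\le m\le M$. Call $U\subseteq V$ *$\ell$-thin* if every level-$\ell$ ladder inside $U$ has fewer than $m^\ell$ points. Only the empty set is $0$-thin. We break a random part of an $\ell$-thin set into $(\ell-1)$-thin groups, with cost at least $1$ between different groups, and then recurse.

Let $U$ be $\ell$-thin, with $\ell\ge1$. For $a,w\in U$, say that $a$ *jumps to* $w$ if $U$ contains a level-$(\ell-1)$ ladder with at least $m^{\ell-1}$ points, first point $a$ and last point $b$, such that

$$b\prec w,\qquad c(b,w)\le s,\qquad c(a,w)\le s.$$

The *height* $f(v)$ is the largest number of consecutive jumps starting at $v$.

In Algorithm 1, each point picks a nearby *leader*, which is either the point itself or a later point. Height is weighted so heavily that a leader is never lower than its followers. If the followers of $w$ contained a long ladder, its first point would jump to $w$ and so be higher than $w$. Thus the followers form a thinner set, and $s$ does not have to change from one level to the next.

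**Algorithm 1** Sift$(U,\ell)$

*Input:* an $\ell$-thin set $U$. *Output:* a $1$-separated subset of $U$.

1. If $U$ is empty, return $\emptyset$. Otherwise compute the heights $f$.
2. For each $w\in U$, draw an independent integer $\xi_w\ge0$ with $\Pr[\xi_w\ge i]=2^{-i}$. If some $\xi_w\ge\kappa$, return $\emptyset$.
3. For $v\preceq w$ in $U$, let $\sigma_v(w)=\kappa f(w)+\xi_w-c(v,w)$. Let $F(v)=\max_w\sigma_v(w)$, and let the leader $\lambda(v)$ be a maximizer.
4. Call $v$ *decided* if $\sigma_v(w)\le F(v)-2$ for every candidate $w\ne\lambda(v)$.
5. Draw $z$ uniformly from $\{0,\dots,\kappa m-1\}$. Let $K$ be the set of decided points $v$ with $\lfloor F(v)\rfloor=z$.
6. Toss a fair coin. On heads, return $\{v\in K:\lambda(v)=v\}$.
7. On tails, let $U_w=\{v\in K\setminus\{w\}:\lambda(v)=w\}$ for each $w$. Return the union of Sift$(U_w,\ell-1)$ over the nonempty $U_w$.

**Lemma 3.** *Let $U$ be $\ell$-thin, with $\ell\le L$. Then Sift$(U,\ell)$ runs in expected time polynomial in $N$ and $L$. Its output is $1$-separated and contains each point of $U$ with probability at least $(16\kappa m)^{-\ell}$.*

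*Proof.* See Appendix. ∎

Repeatedly removing a largest ladder gives a partition into chains. At some stage the remaining set is large compared with its largest ladder, and Lemma 3 applies to it.

**Theorem 2.** *For any ordered space with $N$ points and any integer $L\ge1$, let $\Delta$ and $\Lambda$ be as in Eqn. (5). In expected time polynomial in $N$ and $L$, one can find a partition into some number $J$ of $\Delta$-chains, and a $1$-separated set of size at least $J/\Lambda$.*

*Proof.* See Appendix. ∎

For fixed $L$, the factor $\Lambda$ is polylogarithmic and $\Delta=O(N^{2/L}\log N)$. Taking $L$ near $\sqrt{\log N/\log\log N}$ balances the two.

**Corollary 1.** *There is a function $Q(N)=\exp(O(\sqrt{\log N\log\log N}))$ with the following property. The vertices of any $N$-vertex acyclic digraph with independence number $\alpha$ can be partitioned into at most $Q(N)\,\alpha$ sets, such that any two vertices of a set are joined by a directed path of length at most $Q(N)$. The paths may leave the set. If the path length is instead bounded by a constant $d$, then $N^{\gamma}\alpha$ sets can be necessary, for some $\gamma=\gamma(d)>0$.*

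*Proof.* See Appendix. ∎

### 4.4 The Complete Algorithm

Algorithm 2 tries every possible separation $r$. For each, it either finds a good answer directly or reduces the input to fewer than $8k^2$ patterns, so that the final ratio does not depend on $n$. We assume $k\ge3$, since smaller cases can be solved by enumeration.

**Algorithm 2** Selection of at most $k$ patterns

*Input:* a triangular instance and $k$. *Output:* at most $k$ patterns.

1. Set $L=\lceil\sqrt{\ln k/\ln\ln k}\,\rceil$. Record a most significant pattern as a candidate.
2. For each value $r=S(p|q)$ with $kr>S_{\max}$:
   - (a) Greedily choose a maximal $V\subseteq\mathcal P$ in which distinct patterns $u,v$ satisfy $\max(S(u|v),S(v|u))\ge r/4$.
   - (b) Split $V$ into *slabs* by the value of $\lfloor 8S(v)/r\rfloor$. If a slab has at least $k$ patterns, record $k$ of them and go to the next $r$.
   - (c) Order $V$ by nonincreasing significance, and set $c(u,v)=(2\Delta/r)\,S(v|u)$, where $\Delta$ is computed with $N=|V|$. Obtain a $1$-separated set from Theorem 2. Record it, keeping only $k$ patterns if it has more.
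3. Return the candidate with the largest $G_{ms}$.

**Theorem 3.** *On every triangular instance with $k\ge 3$, Algorithm 2 runs in expected polynomial time and always returns a set $X$ of at most $k$ patterns with*

$$OPT\le \exp\!\big(O(\sqrt{\log k\log\log k})\big)\cdot G_{ms}(X).$$

*Proof.* See Appendix. ∎

## 5. RELATED WORK

The objective $G_{ms}$ and its directed form are due to Xin et al. [20], who generalized the maximal marginal relevance heuristic [3]. For Eqn. (1) with a metric, their $O(\log k)$ bound is stronger than Theorem 3. With equal significances, *MMS* is the remote spanning tree problem of Halldórsson et al. [11], which has a constant-factor approximation in metric spaces. Related diversity objectives are treated in [4, 15]. All these guarantees rest on a symmetric distance. The harmonic-sum argument of Lemma 1 is standard in this literature [4].

The closest work on directed distances is by Kumpulainen, Adriaens and Tatti [13]. They use maximum antichains to select exactly $k$ points whose smallest pairwise distance is within a factor $6k$ of optimal, for arbitrary asymmetric distances with the triangle inequality. In ordered spaces, Theorem 2 gives up a subpolynomial factor in size and in exchange loses only a subpolynomial factor in distance. Downie, Gharesifard and Smith [7] study how well a submodular function itself can be maximized from pairwise values, which is a different objective from $G_{ms}$.

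Dilworth's theorem [6] gives the partition of Corollary 1, with no loss, for transitive acyclic digraphs. Gallai and Milgram [10] partition any digraph into at most $\alpha$ paths, but do not bound the distances along them.

Several of our ingredients are known. Heights come from Mirsky's theorem [18]. Choosing leaders by random shifts is due to Linial and Saks [14] and Miller, Peng and Xu [17], and Elkin and Neiman [8] keep only the points with a clear winner. Balancing the number of levels against the loss per level appears in [1], and repeated removal of dense substructures in [2]. The new steps are the ladders and the use of jump heights inside the random shifts. Theorem 1 builds on the link between bicliques and subset intersection used by Xavier [19].

## 6. CONCLUSIONS

We studied *MMS* with exact redundancy on triangular instances. The greedy algorithms lose a linear factor, and with exactly $k$ patterns a nearly linear loss is unavoidable under the stated complexity assumptions. With at most $k$ patterns, a subpolynomial ratio is achievable.

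The guarantee is asymptotic, its constants are large, and we report no experiments. It concerns $G_{ms}$, which can be much larger than the true coverage of the selected patterns. We do not know whether $MMS_{\le}$ has a polylogarithmic ratio on triangular instances, or whether $Q(N)$ in Corollary 1 can be polylogarithmic.

## 7. APPENDIX

**Proof of Theorem 1.**

Let the bipartite graph have sides $A$ and $B$ of size $\nu$ and at least one edge. We try every $t\le\nu$, so assume that $t$ is the optimum. If $t<\nu^{\beta+\eta}$, a single edge is a good enough answer. Assume therefore that $t\ge\nu^{\beta+\eta}$. Put $C=\lceil2/\eta\rceil$. Graphs of bounded size can be solved by enumeration, so assume also that $\nu\ge4(C+2)$ and $\nu^\eta\ge4$.

The transactions are the elements of $A\cup W$, where $W=\{1,\dots,C\}\times B$. For $\mathbf b=(b_1,\dots,b_C)\in B^C$, let $\Gamma(\mathbf b)\subseteq A$ be the set of common neighbors of $b_1,\dots,b_C$. Create patterns $p_{\mathbf b}$ for $\mathbf b\in B^C$ and $q_a$ for $a\in A$, with

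$$TS(p_{\mathbf b})=\Gamma(\mathbf b)\cup\{(i,b_i):1\le i\le C\},\qquad TS(q_a)=(A\setminus\{a\})\cup W.$$

Set $k=\nu^C+t$. Then:

- $S(p_{\mathbf b}|q_a)$ is $1$ if $a\in\Gamma(\mathbf b)$, and is $0$ otherwise;
- $S(p_{\mathbf b}|p_{\mathbf b'})\ge1$ for $\mathbf b\ne\mathbf b'$;
- $S(q_a|q_{a'})=1$ for $a\ne a'$.

Let $(A^*,B^*)$ be an optimal biclique. Select all $p_{\mathbf b}$, and the $q_a$ with $a\in A^*$. Use some $q_a$ as the root in Eqn. (4). Each $p_{\mathbf b}$ with $\mathbf b\in(B^*)^C$ contributes at least $1$, whatever its parent is. So this $k$-set scores at least $t^C$.

Now let $X$ be any $k$-set. The set $A'=\{a:q_a\in X\}$ has at least $t$ elements. Let $B'$ be its set of common neighbors. Root a tree at one selected $q_a$ and attach the other selected $q_{a'}$ to it. Including the root, this costs at most $(C+2)\nu$. A selected $p_{\mathbf b}$ can be attached at cost $0$ if $\mathbf b\notin(B')^C$, and at cost $1$ otherwise. Hence

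$$G_{ms}(X)\le(C+2)\nu+|B'|^C.$$

Since $k\le2\nu^C$, a $k^\beta$-approximate solution $X$ satisfies

$$G_{ms}(X)\ge\frac{t^C}{2\nu^{C\beta}}\ge\frac{\nu^2}{2}\ge2(C+2)\nu.$$

Thus $|B'|^C\ge t^C/(4\nu^{C\beta})$, and so $|B'|\ge t/(4\nu^\beta)\ge t/\nu^{\beta+\eta}$. The biclique $(A',B')$ contains a balanced biclique of the required size. The last assertion follows from [16] by choosing $\eta<1-\beta$. ∎

**Proof of Lemma 1.**

(a) In Eqn. (4), every non-root term is at least $r$. Also $S(p_0)\ge S(p_0|q)\ge r$ for any other $q\in X$.

(b) List an optimal set as $p_1,p_2,\dots$ by nonincreasing significance. Let $\pi_1=S(p_1)$, and let $\pi_i=\min_{i'<i}S(p_i|p_{i'})$ for $i\ge2$. Attaching each pattern to its minimizer gives a spanning tree, so $OPT\le\sum_i\pi_i$.

Let $r_j$ be the $j$-th largest of the $\pi_i$. Some $j$ has $jr_j\ge OPT/H_k$, since otherwise the sum would be less than $OPT$. The largest value is $\pi_1$. So if $j=1$ the first alternative holds, and if $j\ge2$ then $r_j$ is one of the values $S(p|q)$.

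For $i'<i$, Eqn. (2) gives $S(p_{i'}|p_i)\ge S(p_i|p_{i'})\ge\pi_i$. Hence the $j$ patterns with the largest $\pi_i$ are $r_j$-separated. Finally, $r_j>0$ unless $OPT=0$, in which case the first alternative holds. ∎

**Proof of Lemma 2.**

Put $e=(M-1)s$. We show by induction that in a level-$\ell$ ladder with first point $a$,

$$c(a,v)\le\ell e\quad\text{for all }v,\qquad c(u,v)\le\tfrac12\ell(\ell+1)e\quad\text{for all }u\preceq v.$$

Both are trivial for $\ell=0$. For $v\in P_i$, the route $a_1,a_2,\dots,a_i,v$ costs at most $e+(\ell-1)e$. This proves the first bound.

If $u$ and $v$ lie in the same piece, the second bound follows by induction. If $u\in P_i$ and $v\in P_{i'}$ with $i<i'$, the route $u,b_i,a_{i+1},\dots,a_{i'},v$ costs at most

$$\tfrac12(\ell-1)\ell e+e+(\ell-1)e=\tfrac12\ell(\ell+1)e.$$

For $\ell=L$, this is less than $L^2\kappa M^2=\Delta$.

For the computation, let $Z_\ell(a,b)$ be the largest size of a level-$\ell$ ladder inside $U$ from $a$ to $b$, or $-\infty$ if there is none. Thus $Z_0(a,b)$ is $1$ if $a=b$ and $-\infty$ otherwise. Let $Z_{\ell,t}(a,b)$ be the same quantity for ladders with exactly $t$ pieces. Then $Z_{\ell,1}=Z_{\ell-1}$, and for $t\ge2$,

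$$Z_{\ell,t}(a,b)=\max\big\{Z_{\ell-1}(a,b')+Z_{\ell,t-1}(a',b)\big\}.$$

The maximum is over $b',a'\in U$ with $a\preceq b'\prec a'\preceq b$, $c(b',a')\le s$ and $c(a,a')\le s$. Finally, $Z_\ell=\max_{t\le M}Z_{\ell,t}$. All tables are filled in time $O(LMN^4)$, and the ladders are recovered by backtracking. ∎

**Proof of Lemma 3.**

We use induction on $\ell$. There is nothing to prove when $U$ is empty, which includes the case $\ell=0$. Let $U$ be nonempty.

*Heights are less than $m$.* Suppose there were $m$ consecutive jumps, through points $a_1,\dots,a_{m+1}$. The ladders witnessing them start at $a_1,\dots,a_m$ and satisfy Eqn. (6). Since $m\le M$, their union is a level-$\ell$ ladder inside $U$. It has at least $m\cdot m^{\ell-1}$ points, which contradicts thinness. So $0\le f\le m-1$.

*Leaders are near and are not lower.* Suppose line 2 does not stop the algorithm, so that all $\xi_w<\kappa$. Let $w=\lambda(v)$. Since $v$ is a candidate for itself,

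$$0\le\kappa f(v)\le F(v)=\kappa f(w)+\xi_w-c(v,w)<\kappa(f(w)+1)-c(v,w).$$

As $f$ is integer-valued and at most $m-1$, this gives

$$f(v)\le f(\lambda(v)),\qquad c(v,\lambda(v))<\kappa m\le s,\qquad 0\le F(v)<\kappa m. \tag{7}$$

*Each $U_w$ is $(\ell-1)$-thin.* Suppose $U_w$ contains a level-$(\ell-1)$ ladder with at least $m^{\ell-1}$ points, running from $a$ to $b$. All points of $U_w$ strictly precede $w$, so $b\prec w$. By Eqn. (7), both $c(a,w)$ and $c(b,w)$ are at most $s$. Hence $a$ jumps to $w$, and $f(a)\ge f(w)+1$. This contradicts Eqn. (7), because $\lambda(a)=w$. The recursive calls are therefore valid.

*The output is $1$-separated.* Let $u\prec v$ be points of $K$ with $c(u,v)<1$, and let $w=\lambda(v)$. Since $u\prec v\preceq w$, the point $w$ is a candidate for $u$. The triangle inequality and $\lfloor F(u)\rfloor=\lfloor F(v)\rfloor$ give

$$\sigma_u(w)\ge\sigma_v(w)-c(u,v)>F(v)-1>F(u)-2.$$

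As $u$ is decided, $\lambda(u)=w$. So two points of $K$ with different leaders have cost at least $1$. On heads, all returned points have different leaders. On tails, points from different groups have different leaders, and points from the same group are separated by induction.

*Each point survives.* Fix $v\in U$. For a candidate $w$, let

$$T_w=\max_{w'\ne w}\sigma_v(w')-\kappa f(w)+c(v,w),$$

with $T_w=-\infty$ if there is no other candidate. Here the scores are considered for all outcomes of line 2, so $T_w$ is independent of $\xi_w$.

The candidate $w$ is a maximizer exactly when $\xi_w\ge T_w$, and at least one of these events always occurs. It wins by a margin of at least $2$ exactly when $\xi_w\ge T_w+2$, and these events are disjoint. For every fixed $T$, we have $\Pr[\xi_w\ge T+2]\ge\frac14\Pr[\xi_w\ge T]$. Therefore

$$\Pr[v\text{ is decided}]=\sum_w\Pr[\xi_w\ge T_w+2]\ge\frac14\sum_w\Pr[\xi_w\ge T_w]\ge\frac14.$$

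Line 2 stops the algorithm with probability at most $N2^{-\kappa}\le\frac18$. So with probability at least $\frac18$, it continues and $v$ is decided.

Condition on any such outcome of the $\xi_w$. By Eqn. (7), $v\in K$ with probability $1/(\kappa m)$. With probability $\frac12$ the coin then falls on the side that $v$ needs: heads if $\lambda(v)=v$, and tails otherwise. In the first case $v$ is returned. In the second it is returned with probability at least $(16\kappa m)^{-(\ell-1)}$, by induction. The product is at least $(16\kappa m)^{-\ell}$.

*Running time.* Lemma 2 gives the jumps. They go forward in the order, so the heights are longest-path values in an acyclic graph. The sets at each depth of the recursion are disjoint, so there are at most $NL$ calls on nonempty sets. ∎

**Proof of Theorem 2.**

Let $V_1=V$. While $V_i$ is nonempty, let $P_i$ be a largest level-$L$ ladder inside $V_i$, and put $V_{i+1}=V_i\setminus P_i$. A single point is a ladder at every level, so this ends with a partition $P_1,\dots,P_J$. By Lemma 2, it takes polynomial time and every part is a $\Delta$-chain. Moreover,

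$$\sum_{i=1}^J\frac{|P_i|}{|V_i|}\le\sum_{i=1}^J\big(H_{|V_i|}-H_{|V_{i+1}|}\big)=H_N\le\kappa.$$

Choose $i$ with $|V_i|/|P_i|\ge J/\kappa$. Put $h=|P_i|$ and $m=\lfloor h^{1/L}\rfloor+1$. Then $2\le m\le M$ and $h<m^L\le2^Lh$. In particular, $V_i$ is $L$-thin for this $m$. By Lemma 3, the output $Y$ of Sift$(V_i,L)$ is $1$-separated, and

$$\mathbb E|Y|\ge\frac{|V_i|}{(16\kappa m)^L}\ge\frac{|V_i|}{h(32\kappa)^L}\ge\frac{2J}{\Lambda}.$$

If $J\le\Lambda$, return any single point. Otherwise repeat Sift until $|Y|\ge J/\Lambda$. Since $|Y|\le N$, each trial succeeds with probability at least $(J/\Lambda)/N\ge1/N$. The expected number of trials is at most $N$. ∎

**Proof of Corollary 1.**

Order the vertices topologically, and let $c(u,v)=\min(\mathrm{dist}(u,v)/2,\Delta)$, where dist is the directed distance, possibly infinite. This is an ordered space. A $1$-separated set spans no edge, so it has at most $\alpha$ vertices. Theorem 2 thus gives at most $\Lambda\alpha$ parts, and within each part $\mathrm{dist}(u,v)<2\Delta$ for $u\prec v$. For $N\ge3$ and $L=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$, both $\Lambda$ and $2\Delta$ are $\exp(O(\sqrt{\log N\log\log N}))$.

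For the last assertion, Erdős [9] proved that for every $d$ there are $\gamma>0$ and arbitrarily large graphs with girth greater than $3d$ and $\alpha\le N^{1-2\gamma}$. Orient such a graph along a linear order.

Consider a set whose pairs are all joined by directed paths of length at most $d$. Let $u$ and $w$ be its first and last vertices, and fix such a path from $u$ to $w$. Any other member $v$ lies on a directed path from $u$ to $w$ of length at most $2d$. The two paths must coincide, since otherwise their union contains an undirected cycle of length at most $3d$. So the set has at most $d+1$ vertices. At least $N/(d+1)$ sets are needed, and this exceeds $N^\gamma\alpha$ for large $N$. ∎

**Proof of Theorem 3.**

At most $n^2$ values of $r$ are tried. For each, all significances lie in $[0,kr)$, so there are at most $8k$ slabs. Step (c) is therefore reached only with $N<8k^2$. By Eqn. (3), its costs form an ordered space. The bound on the running time follows from Theorem 2.

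Let $\Delta^*$ and $\Lambda^*$ be the values in Eqn. (5) for $N=8k^2$. They bound the values used in every call. We show that some candidate scores at least

$$\frac{OPT}{2\Delta^*\Lambda^*H_k}. \tag{8}$$

If $S_{\max}\ge OPT/H_k$, the first candidate does. Otherwise Lemma 1(b) gives an $r$-separated set $O$ of size $j$, with $2\le j\le k$ and $jr\ge OPT/H_k$. If $S_{\max}\ge kr$, the first candidate again suffices. So assume that this $r$ is tried in line 2.

*Case 1: some slab has $k$ patterns.* Two patterns in a slab differ in significance by less than $r/8$. The larger of their relative significances is at least $r/4$, so by Eqn. (2) the smaller is at least $r/8$. By Lemma 1(a), the recorded set scores at least $kr/8$. This meets Eqn. (8), since $2\Delta^*\Lambda^*\ge8$.

*Case 2: step (c) is reached.* By maximality of $V$, each pattern $p$ has a representative $\bar p\in V$ with both $S(p|\bar p)$ and $S(\bar p|p)$ less than $r/4$. For distinct $p,q\in O$, Eqn. (3) gives

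$$r\le S(p|q)\le S(p|\bar p)+S(\bar p|\bar q)+S(\bar q|q)<S(\bar p|\bar q)+r/2.$$

So the $j$ representatives are distinct and are $\Delta$-separated under $c$. No two lie in the same $\Delta$-chain, and hence $J\ge j$.

The recorded set $Y$ therefore has at least $\min(k,J/\Lambda)\ge j/\Lambda$ patterns. It is $1$-separated under $c$, so by Eqn. (2) it is $r/(2\Delta)$-separated as a pattern set. If $|Y|\ge2$, Lemma 1(a) gives

$$G_{ms}(Y)\ge\frac{jr}{2\Delta\Lambda}.$$

If $|Y|=1$, then $j\le\Lambda$, and the first candidate scores $S_{\max}\ge r\ge jr/\Lambda$. In either case Eqn. (8) is met.

Finally,

$$\ln(2\Delta^*\Lambda^*H_k)=O\!\left(\frac{\log k}{L}+L\log\log k\right)=O\big(\sqrt{\log k\log\log k}\big).\qquad∎$$

## 8. REFERENCES

[1] B. Awerbuch, A. Goldberg, M. Luby, and S. Plotkin. Network decomposition and locality in distributed computation. *FOCS'89*.

[2] R. Boppana and M. Halldórsson. Approximating maximum independent sets by excluding subgraphs. *BIT*, 32:180–196, 1992.

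[3] J. Carbonell and J. Goldstein. The use of MMR, diversity-based reranking for reordering documents and producing summaries. *SIGIR'98*.

[4] B. Chandra and M. Halldórsson. Approximation algorithms for dispersion problems. *J. Algorithms*, 38:438–465, 2001.

[5] C. Chow and C. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Information Theory*, 14:462–467, 1968.

[6] R. Dilworth. A decomposition theorem for partially ordered sets. *Ann. Math.*, 51:161–166, 1950.

[7] A. Downie, B. Gharesifard, and S. Smith. Submodular maximization with limited function access. arXiv:2201.00724.

[8] M. Elkin and O. Neiman. Distributed strong diameter network decomposition. *PODC'16*.

[9] P. Erdős. Graph theory and probability. *Canad. J. Math.*, 11:34–38, 1959.

[10] T. Gallai and A. Milgram. Verallgemeinerung eines graphentheoretischen Satzes von Rédei. *Acta Sci. Math. (Szeged)*, 21:181–186, 1960.

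[11] M. Halldórsson, K. Iwano, N. Katoh, and T. Tokuyama. Finding subsets maximizing minimum structures. *SODA'95*.

[12] D. Hunter. An upper bound for the probability of a union. *J. Applied Probability*, 13:597–603, 1976.

[13] I. Kumpulainen, F. Adriaens, and N. Tatti. Max-min diversification with asymmetric distances. *KDD'24*; arXiv:2502.02530.

[14] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13:441–454, 1993.

[15] S. Mahabadi and S. Narayanan. Improved diversity maximization algorithms for matching and pseudoforest. arXiv:2307.04329.

[16] P. Manurangsi. Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the small set expansion hypothesis. *Algorithms*, 11(1):10, 2018.

[17] G. Miller, R. Peng, and S. Xu. Parallel graph decompositions using random shifts. *SPAA'13*.

[18] L. Mirsky. A dual of Dilworth's decomposition theorem. *Amer. Math. Monthly*, 78:876–877, 1971.

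[19] E. Xavier. A note on a maximum k-subset intersection problem. *Information Processing Letters*, 112:471–472, 2012.

[20] D. Xin, H. Cheng, X. Yan, and J. Han. Extracting redundancy-aware top-k patterns. *KDD'06*.
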